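# POLYNOMIAL-TIME APPROXIMATION OF THE MINIMAL RISK PROBABILITY FOR FINITELY PRESENTED PIECEWISE DETERMINISTIC MARKOV DECISION PROCESSES WITH DISCOUNT FACTORS OF ARBITRARY SIGN

Claude

*Autonomous unpublished manuscript*

We study the least probability $U^*(x,\lambda)$ that the total discounted reward of a piecewise deterministic Markov decision process does not exceed a goal $\lambda$. Rewards are nonnegative. The state-dependent discount factor may be positive, zero or negative, and no absorption or stability condition is imposed. The model is assumed to be finitely presented: it has rational data, finitely many actions and post-jump states, rewards and discount factors that are piecewise constant along the flow, and piecewise polynomial sojourn densities with exponential tails. We compute a step function $G$, and a randomized policy $\pi$ for every goal, such that $U^\pi(x,\lambda)\le G(x,\lambda)\le(1+\varepsilon)U^*(x,e^\delta\lambda)+\zeta$. The running time is polynomial in the binary length of the model, $1/\varepsilon$, $\log(1/\delta)$ and $\log(1/\zeta)$. For finite continuous-time Markov decision processes and a rational goal, the factor $e^\delta$ is removed. We also obtain an additive fully polynomial-time approximation scheme for the maximal termination probability of one-counter Markov decision processes with binary updates.

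*Keywords:* piecewise deterministic Markov decision processes, risk probability criterion, negative discount factor, approximation scheme, one-counter process

*Classification:* 90C40, 68W25

## 1. INTRODUCTION

Piecewise deterministic Markov decision processes (PDMDPs) describe controlled systems that follow a flow between random jumps [7]. Under the risk probability criterion, one minimizes the probability that the total discounted reward does not exceed a goal. The criterion was studied in discrete time by White [19] and by Wu and Lin [20], and for continuous-time Markov decision processes (CTMDPs) in [13]. Huo, Cui and Wen [12] extended it to PDMDPs with state-dependent discount factors and unbounded transition rates. They sought to compute values and policies without a first passage condition, and showed that value iteration converges. However, the number of iterations can be exponential in the length of the data; see Example 4.1.

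Earlier algorithms with error guarantees fall into three groups.

(i) *Constant discounting in discrete time.* Brázdil et al. [6] relax the goal and use exponential time. Randour et al. [17] also leave a gap around the goal. Bertrand et al. give an exact pseudo-polynomial algorithm when the one-step discount is the reciprocal of an integer [3], and approximate the probability at the exact goal for uncontrolled chains [4].

(ii) *A finite horizon.* Rounding a monotone value function to few levels gives approximation schemes whose running time is polynomial in the number of stages [10, 18].

(iii) *Counters without discounting.* Brázdil et al. [5] approximate the termination value of a one-counter Markov decision process in time exponential in the size of the process.

We ask whether the risk probability can be approximated efficiently when nothing is assumed about the sign of the discount factor. Negative values arise when inflation or growth exceeds the interest rate. The total reward can then be infinite or have a power tail [14], and the future need not become negligible.

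Theorem 3.7 gives a positive answer for PDMDPs with nonnegative rewards that are finitely presented in the sense of Assumption 3.1. It has three features.

(i) No contraction, absorption or moment condition on the total reward is needed. Maximal termination for one-counter processes is a special case, and Corollary 4.1 approximates it in time polynomial in the size of the process and $1/\varepsilon$.

(ii) Transition rates, rewards and discount factors enter the running time only through their binary lengths.

(iii) The error in the probability is relative, apart from an additive term and a relative shift of the goal, both of logarithmic cost. For finite CTMDPs and a rational goal no shift is needed (Theorem 3.8).

The proof rests on two observations. First, since rewards are nonnegative, a *relative* perturbation of the goal never shrinks, whatever the sign of the discount. After a Gaussian perturbation, exponentially many decisions can therefore be described by a convex program of polynomial size. Second, the total reward can be reached from an almost trivial problem by continuation through the $\ell^\gamma$-sums of its terms, doubling $\gamma$ at each stage.

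Several ingredients come from earlier work. Lemma 3.3 adapts the elimination of zero-weight components in [1], and Lemma 3.4 adapts the martingale estimate of [5]. Geometric rounding is taken from [10, 18], and Lemma 3.5 is a form of the approximation in [16]. Occupation measures are classical [11], and averaging over perturbations of a convex control problem is used in [15].

Section 2 describes the model. Section 3 contains the results, their proofs and the algorithm. Section 4 gives two examples.

## 2. THE CONTROL MODEL

As in [12], the model is
$$\{E,\ (A(x),x\in E),\ q(dy|x,a),\ \phi(x,t),\ r(x,a),\ \alpha(x)\},\tag{1}$$
with the following components.

(a) $E$ is a Borel state space, and $A(x)$ is the set of actions at $x$.

(b) $q$ is a conservative and stable transition rate, with total jump rate $q_x(a)$.

(c) $\phi$ is the flow followed between jumps.

(d) $r\ge0$ is the reward rate.

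(e) $\alpha:E\to\mathbb R$ is the discount factor. Its sign is unrestricted.

An action is chosen at time $0$ and at each jump, and is kept until the next jump. Suppose that $a$ is chosen at $x$. Let $\theta$ be the sojourn time and $Y$ the next post-jump state. Put
$$D(t)=e^{-\int_0^t\alpha(\phi(x,u))du},\qquad R(t)=\int_0^tD(u)\,r(\phi(x,u),a)\,du,$$
and $D=D(\theta)$, $R=R(\theta)$. We write $\mathbb P_{x,a}$ and $\mathbb E_{x,a}$ for this one-step law and its expectation.

Let $(X_k,R_k,D_k)$ be the outcome of the $k$th step, and let $B_0=1$, $B_k=D_1\cdots D_k$. The total reward and the remaining goal are
$$Z=\sum_{k\ge0}B_kR_{k+1}\in[0,\infty],\qquad \Lambda_{k+1}=\frac{\Lambda_k-R_{k+1}}{D_{k+1}}.\tag{2}$$

**Definition 2.1.** A *policy* chooses each action as a measurable function of the history and of an independent random seed.

**Definition 2.2.** The *risk* of a policy $\pi$ and the *value function* are
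$$U^\pi(x,\lambda)=\mathbb P_x^\pi(Z\le\lambda),\qquad U^*(x,\lambda)=\inf_\pi U^\pi(x,\lambda).$$

**Remark 2.3.** Conditioning on the seed shows that the deterministic policies of [12] give the same infimum. The function $U^*(x,\cdot)$ is nondecreasing and vanishes on $(-\infty,0)$.

## 3. MAIN RESULTS

For bounded measurable $U$, define
$$M^aU(x,\lambda)=\mathbb E_{x,a}\,U\big(Y,(\lambda-R)/D\big).$$
An algorithm needs a finite description of the model. We call the model *finitely presented* if it satisfies the next assumption.

**Assumption 3.1.** A finite set $S\subset E$ contains the initial state and all post-jump states, and $A(x)$ is finite for $x\in S$. For each $x\in S$ and $a\in A(x)$, finitely many rational points $0=\theta_0<\theta_1<\cdots$ divide $[0,\infty)$ into intervals with the following properties.

(a) On each interval, $\alpha(\phi(x,t))$ and $r(\phi(x,t),a)$ are rational constants.

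(b) On each bounded interval, the densities
$$p_y(t)=q(\{y\}|\phi(x,t),a)\,e^{-\int_0^tq_{\phi(x,u)}(a)du}$$
of a first jump to $y\in S$ are polynomials with rational coefficients.

(c) On the unbounded interval, the jump rates are rational constants.

Let $n=|S|$, and let $L$ be the binary length of these data, with all polynomial coefficients listed. We write "poly" for an explicit polynomial in $L$. All tolerances below are rational.

**Remark 3.1.** Every finite CTMDP with rational data satisfies the assumption. Unbounded rates are also allowed: a uniform sojourn on $[0,b]$ has rate $1/(b-t)$. The process is non-explosive, since there are finitely many sojourn laws and none has an atom at $0$.

We may assume that $\theta<\infty$ almost surely. If the last interval has jump rate zero, add a jump at rate one to a new state. Give that state one action, the same constant $\alpha$ and $r$, and fictitious jumps to itself at rate one. This changes neither the decisions nor $Z$.

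We shall also use *extended models*. They have two absorbing states $\bot$ and $\top$. The sum in (2) ends at the absorption time $N$, and $Z=\infty$ on absorption in $\top$. Thus the risk is $I_{\{\lambda\ge0\}}$ at $\bot$ and zero at $\top$. Each action is of one of two kinds, with $\omega$ rational:

- an original action, with $(R,D)$ multiplied by $e^\omega$;
- an action with $(R,D)=(0,e^\omega)$ and rational transition probabilities.

**Lemma 3.2.** In an extended model of length $L$ the following hold.

(a) The numbers $\mathbb P_{x,a}(Y=y)$, $\mathbb P_{x,a}(Y=y,R=0)$ and $\mathbb E_{x,a}\log D$ are rational and computable in polynomial time. One can compute $1\le C\le2^{\rm poly}$ such that
$$\mathbb E_{x,a}e^{(|\log D|+\log^+R)/C}\le2,\qquad \mathbb E_{x,a}\big[|\log D|+|\log R|I_{\{R>0\}}\big]\le C.\tag{3}$$

(b) Let $\Phi$ be the standard normal distribution function. For rational $u,v,t$, $c>0$ and $\gamma\in(0,1]$, the number
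$$\mathbb E_{x,a}\big[I_{\{Y=y\}}\Phi(ce^uR^\gamma+ce^vD^\gamma-t)\big]$$
can be computed with error $2^{-j}$ in time polynomial in $L$, $j$ and the lengths of the arguments. The same holds for $v=-\infty$.

*Proof.* (a) The three numbers are integrals of piecewise polynomials, plus contributions of an exponential tail with rational mass and mean. The density of $\theta$ and the scale of its tail are at most $2^{\rm poly}$. Moreover, $|\log D|+\log^+R\le2^{\rm poly}(1+\theta)$. If $\theta_i$ begins the first interval with positive reward, then on $\{R>0\}$,
$$\log^-R\le2^{\rm poly}(1+\theta)+\log^-(\theta-\theta_i).$$
These bounds give (3).

(b) We have to compute an integral in $\theta$. For a polynomially large $j'$, discard the tail $\theta>2^{j'}$ and the first $2^{-j'}$ of each interval. On an interval with constants $\alpha_i,r_i$, the function $\log D$ is affine, and
$$R(\theta)=R(\theta_i)+r_i\max\{D(\theta_i),D(\theta)\}\int_0^{\theta-\theta_i}e^{-|\alpha_i|w}dw.$$
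When $R>0$, we obtain $\log R$ from the logarithms of the nonzero summands by
$$\log(e^w+e^{w'})=\max(w,w')+\log(1+e^{-|w-w'|}).$$
The constants $\log R(\theta_i)$ are computed successively in the same way. The exponents $u+\gamma\log R$ and $v+\gamma\log D$ can be capped at $j'$, since beyond that $\Phi$ is negligibly different from $1$.

The integrand is now built from polynomials by a bounded number of sums, products, maxima and compositions with three functions: $\exp$ on $(-\infty,j']$, $\log$ on $[2^{-2j'},2^{2j'}]$, and $\Phi$. Each has Lipschitz constant $2^{O(j')}$. Each is approximated to polynomially many bits by polynomially many Taylor polynomials of polynomial degree. Such piecewise polynomials can be composed to the required precision in polynomial time, because real roots of rational polynomials can be located in polynomial time. Finally, integrate the resulting piecewise polynomial. □

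We use standard facts about finite Markov decision processes [2, Chapter 10]. The maximal probability of reaching a target, and a deterministic stationary policy attaining it, are computable in polynomial time. Under that policy, the mean number of steps until the target is reached or becomes unreachable is at most $T=np^{-n}$, where $p$ is the least positive transition probability. Here we distinguish transitions with $R=0$ from those with $R>0$, so $T\le2^{\rm poly}$. In particular, we can compute
$$w_0(x)=\min_\pi\mathbb P^\pi_x(Z=0)=U^*(x,0),\qquad w_1(x)=\min_\pi\mathbb P^\pi_x(\top\text{ is never reached}),$$
with minimizing policies $f_0$ and $f_1$. For $W>0$,
$$U^{f_0}(x,e^{-W})\le w_0(x)+CT/W.\tag{4}$$
Indeed, sum $|\log D|+|\log R|I_{\{R>0\}}$ up to the stopping time just described. The sum has mean at most $CT$, and it is at least $W$ on $\{0<Z\le e^{-W}\}$.

The next two lemmas reduce the problem to one with an exponentially bounded mean duration.

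**Lemma 3.3.** Under Assumption 3.1, one can construct in polynomial time an extended model with the same value function on $S$, and rational numbers $\mu\in(0,1]$ and $h(y)$, with $h(\bot)=h(\top)=0$, such that
$$\mathbb E_{x,a}[\log D+h(Y)]\le h(x)-\mu\quad\text{for all }x\in S,\ a\in A(x).\tag{5}$$
Given $\zeta>0$ and a goal, every policy of the new model converts explicitly into a policy of the original model whose risk is larger by at most $\zeta$.

*Proof.* Maximize $\sum m(x,a)\mathbb E_{x,a}\log D$ over probability vectors $m$ satisfying
$$\sum_am(y,a)=\sum_{x,a}m(x,a)\mathbb P_{x,a}(Y=y),\qquad y\in S.$$
If this linear program is infeasible or has negative value, the theorem of the alternative gives (5). Linear programming then finds $h$ and $\mu$.

Otherwise, take an optimal vertex. It is the stationary law of a recurrent class $K\subset S$ of a deterministic stationary policy $f$: its support contains the support of such a law, and extremality forces equality. Call $K$ *flat* if there is a function $\chi$ on $K$ such that $\log D=\chi(Y)-\chi(x)$ almost surely under every pair $(x,f(x))$. Since $\log D$ is piecewise affine in $\theta$, flatness can be tested, and a rational $\chi$ found, in polynomial time.

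*Case 1: $K$ is flat, $f$ earns no reward on $K$, and some state of $K$ has another action.* Fix $x_0\in K$. Give each other $x\in K$ a single action, leading to $x_0$ with $(R,D)=(0,e^{\chi(x_0)-\chi(x)})$. Let the actions at $x_0$ be the old pairs $(x,a)$ with $x\in K$ and $a\ne f(x)$, with $(R,D)$ multiplied by $e^{\chi(x)-\chi(x_0)}$.

The old model implements each new action exactly, by following $f$ until the required state is reached. Conversely, the new model can imitate an old policy by simulating its $f$-steps in $K$ with the seed. If these steps never end, the old policy earns nothing more, so any continuation is at least as good. Thus the value is unchanged.

*Case 2: all other situations.* We claim that from $x\in K$ and any goal $\lambda\ge0$, the risk can be brought arbitrarily close to its lower bound $w_0(x)$.

If $K$ is not flat, then under $f$ the values of $\log B_k$ at the returns to $x$ form a random walk. Its increments are integrable, have nonnegative mean and are not almost surely zero, so its upper limit is $+\infty$. Follow $f$ until a return at which the goal is at most $e^{-W}$, and then use $f_0$. By (4), the claim follows on taking $W$ large. If $K$ is flat and $f$ earns some reward, then $Z=\infty$ almost surely under $f$. In the remaining situation $w_0(x)=1$. This proves the claim.

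We can therefore give each $x\in K$ a single rewardless action, leading to $\bot$ with probability $w_0(x)$ and to $\top$ otherwise. The value is again unchanged.

Repeat the procedure. Each round reduces the number of state-action pairs that do not lead directly to absorption. The numbers $w_0(x)$ never change. The exponents $\omega$ remain integer combinations of the original numbers $\log D(\theta_i)$, and the coefficients grow by a factor $O(n)$ per round. Hence all lengths remain polynomial. To convert a policy, undo the rounds in reverse order and divide the tolerance $\zeta$ among them. □

For an integer $H$, the *$H$-killed model* redirects each transition into $S$ to $\bot$ with probability $1/H$. Lemma 3.2 remains valid for it, and $\mathbb EN\le H$ under every policy. Since $R\ge0$, its policies can be used in the unkilled model with no greater risk.

**Lemma 3.4.** Suppose that (5) holds, and let $\delta,\zeta\in(0,1)$. One can compute $H$, with $\log H$ polynomial in $L$, $\log(1/\delta)$ and $\log(1/\zeta)$, such that the value $U^H$ of the $H$-killed model satisfies
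$$U^H(x,\lambda)\le U^*(x,e^\delta\lambda)+3\zeta,\qquad x\in S,\ \lambda\ge0.$$

*Proof.* Enlarge $C$ so that $C\ge4\|h\|_\infty$, and put $\beta=\mu/(32C^2)$. The variable $\xi=\log D+h(Y)-h(x)$ has mean at most $-\mu$, and $\mathbb Ee^{|\xi|/C}\le4$. From
$$e^{\beta\xi}\le1+\beta\xi+4\beta^2C^2e^{|\xi|/C}$$
we get $\mathbb Ee^{\beta\xi}\le1-\beta\mu/2$. Thus $\mathbb E[B_k^\beta;k<N]\le2(1-\beta\mu/2)^k$ under every policy. Also $\mathbb E_{x,a}R^\beta\le2$. By subadditivity of $t^\beta$,
$$\mathbb E\Big(\sum_{k_0\le k<N}B_kR_{k+1}\Big)^\beta\le\frac8{\beta\mu}e^{-k_0\beta\mu/2}.$$
Set $W=1+CT/\zeta$ and take an integer
$$k_0\ge\frac2{\beta\mu}\Big(W+\log\frac8{\beta\mu\delta\zeta}\Big).$$
Then the last sum exceeds $\delta e^{-W}$ with probability at most $\zeta$.

Let $\lambda\ge e^{-W}$. Let $\mathcal S$ be the event that the first $k_0$ steps earn more than $\lambda$ or that $\top$ is eventually reached. For any policy $\pi$,
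$$\mathbb P^\pi_x(\mathcal S)\ge\mathbb P^\pi_x(Z>e^\delta\lambda)-\zeta.$$
Switching to $f_1$ after $k_0$ steps does not decrease the probability of $\mathcal S$. The event is then decided within a mean number $k_0+T$ of steps. For $H\ge(k_0+T)/\zeta$, killing costs at most $\zeta$. Hence $U^H(x,\lambda)\le U^*(x,e^\delta\lambda)+2\zeta$.

For $0\le\lambda<e^{-W}$, this bound and (4) give
$$U^H(x,\lambda)\le U^*(x,e^{1-W})+2\zeta\le w_0(x)+3\zeta\le U^*(x,e^\delta\lambda)+3\zeta.\qquad\square$$

Let $g_\sigma$ be the centered normal density with standard deviation $\sigma$.

**Lemma 3.5.** Let $J\ge4$, $\sigma\ge2s>0$ and $t\in\mathbb R$, and let $\mathbb L$ be a translate of $(s/J)\mathbb Z$. Then $g_\sigma(\cdot-t)$ is within $L^1$-distance $2^{-J}$ of a nonnegative combination of the densities $g_s(\cdot-v)$ with $v\in\mathbb L$ and $|v-t|\le(J+1)\sigma$.

*Proof.* Put $\sigma'=\sqrt{\sigma^2-s^2}$ and $c_v=(s/J)g_{\sigma'}(v-t)$. Completing the square gives
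$$g_{\sigma'}(v-t)\,g_s(\lambda-v)=g_\sigma(\lambda-t)\,g_{s'}(v-v_\lambda),$$
where $s'=s\sigma'/\sigma\ge s/2$ and $v_\lambda$ does not depend on $v$. By Poisson summation,
$$\Big|\frac sJ\sum_{v\in\mathbb L}g_{s'}(v-v_\lambda)-1\Big|\le2\sum_{k\ge1}e^{-\pi^2k^2J^2/2}.$$
The coefficients with $|v-t|>(J+1)\sigma$ sum to at most $e^{-J^2/2}$, by comparison with the normal tail. The two errors total less than $2^{-J}$. □

Fix an $H$-killed model. For $\gamma\in(0,1]$, let $\mathcal M_\gamma$ be obtained from it by replacing $(R,D)$ with $(R^\gamma,D^\gamma)$. All these models have the same policies. Denote the total reward and value of $\mathcal M_\gamma$ by $Z_\gamma$ and $U_\gamma$. Because of the killing, $\mathcal M_\gamma$ is a contracting dynamic program on $S\times\mathbb R$ with finite action sets. So $U_\gamma=\min_aM^aU_\gamma$, with the operators of that model [11, Chapter 4].

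A *certificate* for $\mathcal M_\gamma$ consists of nondecreasing step functions $G(x,\cdot)$ with rational values in $[0,1]$ and, for each step, a policy whose risk on that step is at most $G$. We require that $G=0$ for $\lambda<0$, that $G=U_\gamma$ at the absorbing states, and that the positive jump points have rational logarithms. These logarithms are what we store. The certificate has *accuracy* $(\kappa,\vartheta,b)$, where $\kappa>0$, $\vartheta\ge1$ and $b\ge0$, if
$$G(x,\lambda)\le\vartheta\big(U_\gamma(x,e^\kappa\lambda)+b\big)\quad\text{for all }x,\lambda.$$

The following lemma is the main step.

**Lemma 3.6.** Let $\eta,\zeta\in(0,1)$ and $d=\min(\kappa,1)$. From a certificate of accuracy $(\kappa,\vartheta,b)$, one can compute a certificate of accuracy
$$\big(d/2,\ (1+\eta)\vartheta,\ b+\zeta\big)$$
with $O(\eta^{-1}\log(2/\zeta))$ steps per state. The running time is polynomial in $\kappa$, $1/\eta$, $L$ and the binary lengths of $G,H,\gamma,\kappa,\eta,\zeta$.

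*Proof.* We write $R,D,U$ for $R^\gamma,D^\gamma,U_\gamma$. Let $J\ge4$ be the least integer with $(2H+2)2^{-J}\le\zeta/2$. Let $e^u$ range over the positive jump points of all the functions $G(x,\cdot)$, and put
$$\mathcal A=\bigcup_u[e^u,e^{u+\kappa}],\qquad \mathcal N=\{e^{u+id/4}:\ 0\le i\le\lceil4\kappa/d\rceil\}.$$
For $\lambda\ge0$ outside $\mathcal A$,
$$G(x,\lambda)=G(x,e^{-\kappa}\lambda)\le\vartheta(U(x,\lambda)+b).\tag{6}$$
Thus only the goals in $\mathcal A$ need improvement.

(a) *A convex program.* Fix $x_0\in S$ and $\lambda_0\in\mathcal N$. Let $V_0$ be normal with mean $(1+d/16)\lambda_0$ and standard deviation $d\lambda_0/(16J)$, and let $\psi$ be its density. With probability at least $1-2^{-J}$,
$$\lambda_0\le V_0\le(1+d/8)\lambda_0.\tag{7}$$
For nonnegative integrable functions $m=(m_{x,a})$ on $\mathbb R$, and $y\in S\cup\{\bot,\top\}$, define
$$\rho_y(\lambda)=I_{\{y=x_0\}}\psi(\lambda)+\sum_{x,a}\mathbb E_{x,a}\big[I_{\{Y=y\}}D\,m_{x,a}(R+D\lambda)\big]-\sum_am_{y,a}(\lambda).$$
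The last sum is empty at absorbing states. Put
$$\Psi(m)=\sum_y\int G(y,\lambda)\rho_y^+(\lambda)\,d\lambda.$$
This functional is convex, and $|\Psi(m)-\Psi(m')|\le2\|m-m'\|_1$.

Let $\mathcal G$ consist of the normal densities with standard deviation $s_z=dz/(64J)$ and mean $z+is_z/J$, where $z\in\mathcal N$ and $|i|\le256J^2$. For each $z$, these means span $[z-4dz,z+4dz]$. Our program is
$$\text{minimize }\Psi(m)\quad\text{over}\quad m_{x,a}=\sum_{g\in\mathcal G}c_{x,a,g}\,g,\qquad0\le c_{x,a,g}\le2H.\tag{8}$$
It has polynomially many variables.

(b) *Every feasible point gives a policy.* Keep a goal, updated as in (2). At $(x,\lambda)$, choose $a$ with probability
$$\frac{m_{x,a}(\lambda)}{\sum_{a'}m_{x,a'}(\lambda)+\rho_x^+(\lambda)},\tag{9}$$
where $0/0=0$. With the remaining probability, switch permanently to the old certificate's policy for $(x,\lambda)$. The risk $Q$ of this rule satisfies
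$$\Big(\sum_am_{x,a}+\rho_x^+\Big)Q\le\sum_am_{x,a}M^aQ+\rho_x^+G.$$
This also holds at absorbing states. Integrate and sum over the states. By the definition of $\rho$,
$$\int Q(x_0,\lambda)\psi(\lambda)\,d\lambda\le\Psi(m)+\sum_y\int Q(y,\lambda)(\rho_y-\rho_y^+)\,d\lambda\le\Psi(m).$$
Now start the rule with the random goal $V_0$. By (7), the resulting policy has risk at most $\Psi(m)+2^{-J}$ for every true goal $\lambda\le\lambda_0$.

(c) *A bound on the minimum.* Start from $x_0$ with the goal $\Lambda_0=(1+d/4)\lambda_0$, and always use an action minimizing $M^aU$. Then $U(X_k,\Lambda_k)$ is a bounded martingale. Take $V_0$ independent of this process, and update $V_k$ by the same maps as $\Lambda_k$. On the event (7),
$$\Lambda_k-V_k=\frac{\Lambda_0-V_0}{B_k}\ge\frac{d\lambda_0}{8B_k}.$$
Let $\tau$ be the first $k$ at which $X_k\notin S$, or $\Lambda_k\notin\mathcal A$, or $B_k\Lambda_k\le\lambda_0/8$. Then $\mathbb E\tau\le H$. We claim that on (7),
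$$G(X_\tau,V_\tau)\le\vartheta\big(U(X_\tau,\Lambda_\tau)+b\big).\tag{10}$$
This is clear at an absorbing state and when $\Lambda_\tau<0$. If $0\le\Lambda_\tau\notin\mathcal A$, it follows from (6). In the remaining case,
$$V_\tau\le(1-d)\Lambda_\tau\le e^{-\kappa}\Lambda_\tau,$$
and the accuracy of $G$ gives (10).

Let $m^*_{x,a}$ be the density of the expected occupation measure of $V_k$, over the times $k<\tau$ at which $a$ is used at $x$. The corresponding $\rho$ telescopes to the density of $(X_\tau,V_\tau)$. By (10) and optional stopping,
$$\Psi(m^*)\le\vartheta\big(U(x_0,e^{d/4}\lambda_0)+b\big)+2^{-J}.$$

We next approximate $m^*$. Since rewards are nonnegative, for $k<\tau$ we have
$$\lambda_0/8<B_k\Lambda_k\le\Lambda_0\le2\lambda_0.$$
Given the trajectory, $V_k$ is therefore normal with a mean $t_k$ and standard deviation $\sigma_k$ satisfying
$$0\le\Lambda_k-t_k\le\tfrac32d\Lambda_k,\qquad\frac{d\Lambda_k}{32J}\le\sigma_k\le\frac{d\Lambda_k}{2J}.$$
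Let $z$ be the largest point of $\mathcal N$ not exceeding $\Lambda_k$. Then $\Lambda_k\le e^{d/4}z\le(1+d/2)z$. Hence
$$\sigma_k\ge2s_z,\qquad|t_k-z|+(J+1)\sigma_k\le4dz.$$
By Lemma 3.5, the conditional density of $V_k$ is within $2^{-J}$ of a nonnegative combination of $\mathcal G$. Its coefficients sum to at most $2$. Summing over $k<\tau$ and taking expectations gives a feasible point of (8) within $H2^{-J}$ of $m^*$. Thus the minimum in (8) is at most
$$\vartheta\big(U(x_0,e^{d/4}\lambda_0)+b\big)+(2H+1)2^{-J}.\tag{11}$$

(d) *Solving the program.* We use the following consequence of the ellipsoid method [8, Section 4.3]. A convex function on a rational box, with a known Lipschitz constant, can be minimized to $j$ bits in polynomial time if it can be evaluated to $j$ bits in polynomial time. So it suffices to evaluate
$$\Psi=\sum_y\int G\rho_y+\sum_y\int G\rho_y^-.$$

Lemma 3.2 computes $\int_{-\infty}^\lambda\rho_y$ for $\lambda=0$, $\lambda=\infty$ and $\lambda=e^v$ with rational $v$. Since $G$ is a step function, this gives the first sum.

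For the second sum, note that $\rho_y^-\le\sum_am_{y,a}$ and that $G$ vanishes for negative goals. For a polynomially large $J'$, we may therefore restrict the integral to the intervals
$$\{\lambda\ge e^{-J'}z:\ |\lambda-z|\le J'dz\},\qquad z\in\mathcal N.$$
In the coordinate $v=\log\lambda$, each has length at most $4J'^2d$. To see this, consider separately $J'd\le1/2$ and $J'd>1/2$. Put $\Delta=d/(320J)$. The intervals are then covered by polynomially many grid cells of length $\Delta/4$.

The function $\rho_y$ is a signed mixture of normal densities whose means $t$ and standard deviations $\sigma$ satisfy $t\le\sigma/\Delta$. Indeed, this holds for $\psi$ and for $\mathcal G$, and it is preserved by $\lambda\mapsto(\lambda-R)/D$ because $R\ge0$. For such a density and complex $v$, write $w=e^{\operatorname{Re}v}/\sigma$ and $\varphi=\operatorname{Im}v$. Then
$$|e^vg_\sigma(e^v-t)|\le w\exp\Big(-\tfrac12\big[(w\cos\varphi-t/\sigma)^2-w^2\sin^2\varphi\big]\Big).$$
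For $|\varphi|\le\Delta$, this is at most $4e^8/\Delta$ when $w\le4/\Delta$, and at most $we^{-3w^2/32}$ otherwise. Hence $e^v\rho_y(e^v)$ is analytic in the strip $|\operatorname{Im}v|<\Delta$, with a bound of polynomial binary length.

Its real values are thus computable by difference quotients of $\int_{-\infty}^{e^v}\rho_y$. By Cauchy's estimate, interpolation at $k$ equally spaced points of a cell has error at most $4^{-k}$ times the bound. We take $k$ polynomially large, locate the real roots of the interpolant, and integrate its negative part against $G$. This computes the second sum.

(e) *The new certificate.* Solve (8), and evaluate its objective, each within $\zeta/4$. By (b) and (11), we obtain a policy and a rational number
$$F(x_0,\lambda_0)\le\vartheta\big(U(x_0,e^{d/4}\lambda_0)+b\big)+\zeta$$
that bounds the risk of this policy for all goals up to $\lambda_0$. Do this for all $(x_0,\lambda_0)\in S\times\mathcal N$, and set
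$$G'(x,\lambda)=\min\big(\{G(x,\lambda)\}\cup\{F(x,z):z\in\mathcal N,\ z\ge\lambda\}\big).$$
Every $\lambda\in\mathcal A$ has a point of $\mathcal N$ in $[\lambda,e^{d/4}\lambda]$. Together with (6), this shows that $G'$ is a certificate of accuracy $(d/2,\vartheta,b+\zeta)$.

Finally, for $x\in S$ and $\lambda\ge0$, round $G'$ upward to the levels $1,(1+\eta)^{-1},(1+\eta)^{-2},\dots$, ending with the first level not exceeding $\zeta$. The result is at most $\max\{(1+\eta)G',\zeta\}$ and has the stated properties. □

**Theorem 3.7.** Suppose that $r\ge0$ and Assumption 3.1 holds, with $\alpha$ of arbitrary sign. Given $\varepsilon,\delta,\zeta\in(0,1)$, a deterministic algorithm computes step functions $G(x,\cdot)$, $x\in S$, and a description of a randomized policy $\pi$ for each step, such that for all goals $\lambda$,
$$U^*(x,\lambda)\le U^\pi(x,\lambda)\le G(x,\lambda)\le(1+\varepsilon)U^*(x,e^\delta\lambda)+\zeta.\tag{12}$$
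Its running time is polynomial in $L$, $1/\varepsilon$, $\log(1/\delta)$ and $\log(1/\zeta)$.

*Proof.* Let $\zeta_1>0$ be a tolerance fixed below. Apply Lemma 3.3, and then Lemma 3.4 with $(\delta/2,\zeta_1)$. We work in the resulting $H$-killed model. Take an integer $\nu\ge\log(H/\zeta_1)$ of the same order. Under every policy, $\mathbb P(N>e^\nu)\le\zeta_1$.

*The first certificate.* Let $i_0$ be least such that $\gamma=2^{-i_0}\le\zeta_1/(HC)$. By (3),
$$\mathbb E\sum_{k=1}^N\big(|\log D_k|+|\log R_k|I_{\{R_k>0\}}\big)\le HC.$$
Outside an event of probability $2\zeta_1$, we therefore have $N\le e^\nu$, and every nonzero term $(B_kR_{k+1})^\gamma$ lies in $[e^{-1},e]$. Then
$$Z_\gamma\in\{0\}\cup[e^{-1},e^{\nu+1}]\cup\{\infty\}.$$
Compute $w_0\le w_1$, $f_0$ and $f_1$ for the killed model. Use $G=\min(1,w_0+2\zeta_1)$ and $f_0$ for $0\le\lambda\le e^{-2}$. Use $G=\min(1,w_1+2\zeta_1)$ and $f_1$ for $\lambda>e^{-2}$. This is a certificate for $\mathcal M_\gamma$ of accuracy $(\nu+3,1,4\zeta_1)$. Lemma 3.6 reduces its first parameter to $1/2$.

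*Doubling $\gamma$.* By nonnegativity and the Cauchy–Schwarz inequality,
$$Z_{2\gamma}\le Z_\gamma^2\le NZ_{2\gamma}.\tag{13}$$
Let $G$ be a certificate for $\mathcal M_\gamma$ of accuracy $(1/2,\vartheta,b)$. For $x\in S$ and $\lambda\ge0$, put
$$\widetilde G(x,\lambda)=\min\big\{1,\ G(x,\sqrt{e^\nu\lambda})+\zeta_1\big\},\tag{14}$$
and use the old policy for the goal $\sqrt{e^\nu\lambda}$. The second inequality in (13) shows that this is a certificate for $\mathcal M_{2\gamma}$. The first gives $U_\gamma(x,t)\le U_{2\gamma}(x,t^2)$ for $t\ge0$, so the accuracy is $(\nu+1,\vartheta,b+\zeta_1)$. Lemma 3.6 again reduces the first parameter to $1/2$.

*Conclusion.* After $i_0$ doublings we reach $\gamma=1$. Another $\lceil\log_2(1/\delta)\rceil$ applications of Lemma 3.6 give $\kappa\le\delta/2$. The total number of applications is
$$\ell=i_0+1+\lceil\log_2(1/\delta)\rceil.$$
With $\eta=\varepsilon/(2\ell)$, the final parameters satisfy $\vartheta\le1+\varepsilon$ and $b\le(2\ell+4)\zeta_1$. By Lemma 3.4,
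$$G(x,\lambda)\le(1+\varepsilon)\big(U^*(x,e^\delta\lambda)+(2\ell+7)\zeta_1\big).$$
Convert the policies by Lemma 3.3, adding $\zeta_1$ to $G$ for $\lambda\ge0$. This gives (12) as soon as $(4\ell+15)\zeta_1\le\zeta$. Since $\ell$ is polynomial in $L$, $\log(1/\delta)$ and $\log(1/\zeta_1)$, such a $\zeta_1$ can be chosen with polynomial length.

In every application, $\kappa\le\nu+3$ and the number of steps is polynomial. The logarithms of the jump points change only by doubling and by adding dyadic numbers of polynomial length. Each new policy is described by a coefficient vector from (8) and references to earlier policies. So the whole computation has polynomial cost. □

**Theorem 3.8.** Consider a finite CTMDP with rational data, $r\ge0$, and $\alpha$ of arbitrary sign. Given a rational goal $\lambda_0$, one can compute a number $\widehat U$ and a randomized policy $\pi$ such that
$$U^*(x,\lambda_0)\le U^\pi(x,\lambda_0)\le\widehat U\le(1+\varepsilon)U^*(x,\lambda_0)+\zeta.$$
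The running time is polynomial in the lengths of the model and $\lambda_0$, in $1/\varepsilon$ and in $\log(1/\zeta)$.

*Proof.* For $\lambda_0\le0$, use Theorem 3.7. Let $\lambda_0>0$. Call $(x,a)$ *balanced* if $r(x,a)=\alpha(x)\lambda_0$. Such a pair leaves the goal equal to $\lambda_0$.

For an unbalanced pair, the logarithm $v$ of the remaining goal satisfies $v'=\alpha-re^{-v}$ and $v''=re^{-v}v'$ while the goal is positive. So $v$ is monotone, with speed at least $|\alpha-r/\lambda_0|$. On $\{\Lambda_1>0\}$, the variable $\log\Lambda_1$ thus has a density bounded by $q_x(a)/|\alpha-r/\lambda_0|$. Let $c\ge1$ be an upper bound for these numbers. Since $\Lambda_1$ is independent of $Y$ and
$$\int\big(U^*(y,e^{v+\delta})-U^*(y,e^v)\big)dv\le\delta,$$
we have $\mathbb E_{x,a}U^*(Y,e^\delta\Lambda_1)\le M^aU^*(x,\lambda_0)+c\delta$.

Apply Theorem 3.7 with tolerance $\zeta/4$ and $\delta=\zeta/(4c)$. The distribution function of $\Lambda_1$ is elementary. We can therefore compute a rational $k(x,a)\in[0,1]$ with
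$$M^aG(x,\lambda_0)\le k(x,a)\le(1+\varepsilon)M^aU^*(x,\lambda_0)+\zeta.$$

Consider the finite problem in which balanced actions move the state and an unbalanced action stops with cost $k(x,a)$. Never stopping costs $1$. This is a reachability problem, so its value $\widehat U$ and an optimal policy are computable in polynomial time. Follow that policy, and after the first unbalanced step use the policy of Theorem 3.7. The risk is at most $\widehat U$.

Conversely, take any policy. If it uses only balanced pairs, then $Z\le\lambda_0$. If its first unbalanced pair is $(y,a)$, its conditional risk is at least $M^aU^*(y,\lambda_0)$. Hence $\widehat U\le(1+\varepsilon)U^*(x,\lambda_0)+\zeta$. □

**Remark 3.9.** (a) We use neither the existence of an optimal policy nor uniqueness for the unkilled optimality equation. The argument for these in [12, Theorems 3.7 and 3.10] requires the probability of making at least $k$ jumps to tend to zero, which does not follow from non-explosion.

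(b) The polynomial bound has high degree, and no practical efficiency is claimed. Infinite sets of post-jump states and the opposite criterion $\inf_\pi\mathbb P^\pi(Z>\lambda)$ are not treated.

The procedure of Theorem 3.7 is summarized as follows.

**The continuation algorithm:**

**Step 1:** Remove the recurrent classes with nonnegative mean of $\log D$, and add killing (Lemmas 3.3 and 3.4).

**Step 2:** For $\gamma=2^{-i_0}$, form the first certificate and refine it by the programs (8).

**Step 3:** While $\gamma<1$, double $\gamma$ by (14) and refine.

**Step 4:** Refine until $\kappa\le\delta/2$, and convert the policies to the original model.

## 4. EXAMPLES

The first example checks Assumption 3.1 and compares the algorithm with value iteration. The second derives the result for one-counter processes.

**Example 4.1.** (Investment under changing real interest) An economy has finitely many regimes $i$. Its state is $(i,t)$, where $t$ is the age of the regime, and $\phi((i,t),s)=(i,t+s)$. The real interest rate $\alpha(i)$ may have either sign. Investment plan $a$ pays at rate $r(i,a)\ge0$. While $t<b(i,a)$, the process jumps to $(j,0)$ at the unbounded rate
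$$\frac{p(j|i,a)}{b(i,a)-t},$$
where $p(\cdot|i,a)$ is a probability vector. The jump density is the constant $p(j|i,a)/b(i,a)$. For finitely many plans and rational data, Theorem 3.7 applies. With exponential durations instead, Theorem 3.8 applies.

For a comparison with value iteration, take an uncontrolled chain with two active states, both having $r=1$ and $\alpha=-1$. They exchange at rate $q$, and each moves at rate $1$ to an absorbing state with no reward. Then $Z=e^\tau-1$, where $\tau$ is a standard exponential variable. So $\mathbb EZ=\infty$, and at an active state $U^*(x,\lambda)=\lambda/(1+\lambda)$.

The iterate $U_k^*$ of [12] counts only the first $k+1$ sojourns. Their mean total active time is at most $(k+1)/(q+1)$. Hence
$$U_k^*(x,1)\ge1-\frac{k+1}{(q+1)\log2},\qquad\text{while}\quad U^*(x,1)=\tfrac12.$$
An error below $1/4$ requires a number of iterations at least proportional to $q$. The cost in Theorem 3.8 is polynomial in $\log q$.

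**Example 4.2.** (Emptying a controlled queue) A one-counter Markov decision process has finitely many control states and actions. Action $a$ at $x$ leads to $y$ and adds an integer $z$ to the counter with rational probability $p(y,z|x,a)$. The finitely many possible updates $z$ are written in binary. Let $v(x,c)$ be the supremum, over policies, of the probability that a counter starting at the integer $c\ge1$ ever becomes nonpositive.

**Corollary 4.1.** One can compute a number $g$ with
$$1-v(x,c)\le g\le(1+\varepsilon)(1-v(x,c))+\zeta,$$
and a randomized policy that terminates with probability at least $1-g$. The running time is polynomial in the binary lengths of the process and $c$, in $1/\varepsilon$ and in $\log(1/\zeta)$.

*Proof.* Use the pairs $(y,z)$ as post-jump states, with an age coordinate as in Example 4.1, and start from the pair $(x,0)$. During the first unit of time in $(y,z)$, let $\alpha=z$ and allow no jump. Afterwards let $\alpha=0$, and jump at total rate one according to $p$. These states earn nothing.

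Add an action "claim" at each such state. It leads to a final state with $\alpha=0$, which pays at rate one for one unit of time and then pays nothing. Assumption 3.1 holds.

If the controller claims when the counter is $c'$, then $Z=e^{c-c'}$. If it never claims, then $Z=0$. Since $c'$ is an integer,
$$U^*\big((x,0),e^{c-3/4}\big)=U^*\big((x,0),e^{c-1/4}\big)=1-v(x,c).$$
Apply Theorem 3.7 with $\delta=1/2$, and evaluate $G$ at $e^{c-3/4}$. The resulting policy runs in the counter process by simulating the sojourn times and continuing arbitrarily after a claim. □

The dependence on $1/\varepsilon$ in Corollary 4.1, and hence in Theorem 3.7, cannot be replaced by $\log(1/\varepsilon)$ unless all #P functions are computable in polynomial time. Indeed, subtract given positive integers $z_1,\dots,z_k$ from the counter independently, each with probability $1/2$. Knowing the termination probability within $2^{-k-2}$ then counts the solutions of a knapsack inequality, which is #P-hard; compare [9, 18].
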